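\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mean}{mean}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Degree versus Condition Number for Positive Liftings\\
over General Semialgebraic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

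\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a polynomial that is positive, with condition number $\kappa$, on a compact set $\{\bg\ge0\}$ whose description has {\L}ojasiewicz exponent $L$. Heijmans-Kuryatnikova, Vera and Zuluaga obtain degree bounds for several Positivstellens\"atze by writing $f(x)=F(x,\bg(x))$ with $F$ positive on a hypercube. Their lifting $F$ has bounded degree and condition number $\bigO(\kappa^{2L})$, and they propose lowering the exponent to $L$. For fixed $\bg$ and $\deg f$, and every $D$ above a constant, we construct a lifting of degree at most $D$ with condition number $\bigO(\kappa+\kappa^{2L}/D^4)$. For $L=1$ and for every rational $L\ge2$, we give an example in four variables on which this is optimal up to a constant factor, for all $D$ at once. For these $L$, the exponent $2L$ therefore cannot be improved in bounded degree, and the exponent $L$ requires degree of order $\kappa^{L/4}$. For the same $L$, we also determine the best certificate degrees obtainable from liftings with condition number $\bigO(\kappa^A)$, where $A$ depends only on $L$. The worst-case exponent of $\kappa$ is exactly $L/2$ for Putinar and Schm\"udgen certificates, and exactly $L$ for Handelman certificates.
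\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bg=[g_1,\dots,g_m]$ be an array of polynomials in $\R[x]=\R[x_1,\dots,x_n]$, and put
\[
S_\bg:=\{x\in\R^n:\bg(x)\ge0\},\qquad X:=[-1,1]^n,\qquad T:=X\times[0,1]^m .
\]
We write $\|\cdot\|_X$ and $\|\cdot\|_T$ for sup-norms and $|\cdot|$ for the Euclidean norm. The set $S_\bg$ is assumed compact and nonempty, and the data are scaled so that $S_\bg\subseteq X$ and $\|g_j\|_X\le1$. If $f\in\R[x]$ has minimum $f_{\min}>0$ on $S_\bg$, its \emph{condition number} is
\[
\kappa:=\|f\|_X/f_{\min}.
\]
The \emph{{\L}ojasiewicz exponent} of $\bg$ is the least $L\ge1$ for which there is a constant $c_\bg$ with
\begin{equation}\label{eq:loj}
\dist(x,S_\bg)^L\le c_\bg\,G(x)\quad\text{for all }x\in X,\qquad G:=\max\{0,-g_1,\dots,-g_m\}.
\end{equation}

A certificate of degree $r$ is a sum $\sum_\alpha\sigma_\alpha\bg^\alpha$ in which every term has degree at most $r$. We use three cones of certificates. In the preorder $\cT(\bg)_r$ (Schm\"udgen), $\alpha\in\{0,1\}^m$ and the $\sigma_\alpha$ are sums of squares (SOS). In the quadratic module $\cQ(\bg)_r$ (Putinar), $\alpha$ has in addition at most one nonzero entry. In the preprime $\cR(\bg)_r$ (Handelman), $\alpha\in\N^m$ and the $\sigma_\alpha$ are nonnegative constants. The Krivine--Stengle and extended-Handelman certificates are the elements of $\cR(\bg,1-\bg)_r$ and $\cR(1\pm x,\bg)_r$. A bound on $r$ in terms of $\kappa$ amounts to a convergence rate for the associated semidefinite or linear hierarchy. For SOS certificates on general sets, such bounds were derived from {\L}ojasiewicz inequalities in \cite{Sch04,NS07,BM23,BMP25}.

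Building on \cite{KVZ24}, Heijmans-Kuryatnikova, Vera and Zuluaga \cite{HVZ26} treat all these certificates by one lift-and-project argument. Say that $P\in\R[x,u_1,\dots,u_m]$ \emph{projects to} the polynomial $P(x,\bg(x))$. A \emph{lifting} of $f$ is a polynomial $F$ that is nonnegative on $T$ and projects to $f$. Its condition number is
\begin{equation}\label{eq:kF}
\kappa_T(F):=\frac{\|F\|_T}{\min_TF}\ \ge\ \frac{\|F\|_T}{f_{\min}}\ \ge\ 1,
\end{equation}
which is finite exactly when $F$ is positive on $T$. The substitution $u=\bg(x)$ turns a certificate for $F$ in the generators
\[
\bh_T:=[1\pm x,\ u,\ 1-u]
\]
into a certificate for $f$ in the generators $1\pm x$, $\bg$, $1-\bg$. The central result of \cite{HVZ26} is the following.

\begin{theorem}[{\cite[Thm.~2]{HVZ26}}]\label{thm:HVZ}
Fix $\bg$ and $d$. Every $f>0$ on $S_\bg$ with $\deg f\le d$ has a lifting $F$ with $\deg F=\bigO(1)$ and $\kappa_T(F)=\bigO(\kappa^{2L})$.
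\end{theorem}

Together with degree bounds on the hypercube, this gives the exponents in the second column of Table~\ref{tab:bounds}. The factor $2$ enters through the penalty $|u-\bg(x)|^2$ that defines $F$. The closing section of \cite{HVZ26} proposes to remove it, and describes the resulting exponent $L$ as the best possible.

\begin{table}[ht]
\centering
\begin{tabular}{lcclc}
\toprule
 & & \multicolumn{2}{c}{\textbf{Least attainable by liftings}} & \\
\cmidrule(lr){3-4}
\textbf{Certificate} & \cite{HVZ26} & exponent & upper; lower bound & \textbf{Any method}\\
\midrule
Putinar & $2L$ & $L/2$ & \cite[Rem.~2.24]{B26}; Thm.~\ref{thm:sos} & $\frac12+o(1)$ \cite{B26,ZG26}\\[2pt]
Schm\"udgen & $L$ & $L/2$ & \cite[Rem.~2.24]{B26}; Thm.~\ref{thm:sos} & $\frac12+o(1)$ \cite{B26}\\[2pt]
Extended-Handelman & $2L$ & $L$ & Prop.~\ref{prop:lp}; Thm.~\ref{thm:lp} & at most $L$\\
\bottomrule
\end{tabular}
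\caption{Worst-case exponent of $\kappa$ in the certificate degree. ``Attainable'' is defined in contribution~(iii) below. Our lower bounds hold for $L=1$ and for rational $L\ge2$.}\label{tab:bounds}
\end{table}

The SOS bounds have since been improved. Blomenhofer et al.\ \cite{B26} announce, with proofs in Lean, that degree $\bigO(\kappa^{1/4})$ suffices on the hypercube, and they note that Theorem~\ref{thm:HVZ} then gives $\bigO(\kappa^{L/2})$. They also obtain the optimal worst-case orders $\sqrt\kappa\log\kappa$ for Schm\"udgen certificates and $\sqrt\kappa\log^2\kappa$ for Putinar certificates. The second of these is also due to Zhao and Gan \cite{ZG26}.

These results give one lower bound for liftings: combining \cite[Thms.~2.10 and~2.23]{B26} shows that, on an example with $L=1$, liftings of bounded degree have $\kappa_T(F)=\Omega(\kappa^2)$. Since the optimal SOS degrees do not involve $L$, this argument cannot give an exponent above $2$ for any $L$. It also does not apply to liftings whose degree grows with $\kappa$.

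\subsection*{Contributions}
In the statements below, $\bg$ and $\deg f$ are fixed.
\begin{enumerate}
\item For every $\bg$ and every $D$ above a constant, each $f>0$ on $S_\bg$ has a lifting of degree at most $D$ with
\begin{equation}\label{eq:law}
\kappa_T(F)=\bigO\Bigl(\kappa+\frac{\kappa^{2L}}{D^4}\Bigr)
\end{equation}
(Theorem~\ref{thm:upper}).

\item For $L=1$ and for every rational $L\ge2$, one example in four variables matches \eqref{eq:law} for all $D$ (Theorem~\ref{thm:lower}). Thus Theorem~\ref{thm:HVZ} is optimal for these $L$. The exponent $L$ proposed in \cite{HVZ26} is reached at degree $\Theta(\kappa^{L/4})$ and no earlier. For $L\ge2$ it is not the end of the range: at degree $\Theta(\kappa^{(2L-1)/4})$ the exponent drops to $1$.

\item Let $\mathcal C$ be one of $\cQ,\cT,\cR$. Call an exponent $e$ \emph{attainable} for $\mathcal C$ and $L$ if there is a number $A$ with the following property: for every $\bg$ with {\L}ojasiewicz exponent $L$ and every $d$, each $f>0$ on $S_\bg$ of degree at most $d$ has a lifting $F\in\mathcal C(\bh_T)_{\bigO(\kappa^e)}$ with $\kappa_T(F)=\bigO(\kappa^A)$. For $L=1$ and rational $L\ge2$, the least attainable exponent is $L/2$ for $\cQ$ and $\cT$, and $L$ for $\cR$ (Corollary~\ref{cor:attain}). For $\cR$, lowering the degree below $\kappa^L$ by a factor $\lambda$ can force $\kappa_T(F)$ to be exponential in $\lambda$.
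\end{enumerate}

Our lower bounds play the degree of a polynomial against its size, as do those of Stengle \cite{Ste96}, Baldi and Slot \cite{BS24}, and Zhao and Gan \cite{ZG26}. Those works concern multipliers in the original variables. A lifting is more general, because it is controlled only where $u\ge0$.

\subsection*{Outline}
Section~\ref{sec:prelim} collects the tools and defines the examples. Section~\ref{sec:lift} proves (i) and (ii), and Section~\ref{sec:cert} proves (iii). Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The letters $C$ and $c$ denote positive constants that may change from line to line. They, and the constants in $\bigO(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $\bg$ and on the bound $d$ for $\deg f$.

\subsection{Tools from approximation theory}

The three lemmas below are variants of classical facts; see \cite{DL93}. The first provides a polynomial substitute for $1/\xi$.

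\begin{lemma}\label{lem:recip}
For each integer $N\ge2$ there is $\psi\in\R[\xi]$ with $\deg\psi\le N$ and
\[
0\le1-\xi\psi(\xi)\le1/\xi\qquad(0<\xi\le N^2).
\]
In particular, $1/(2\xi)\le\psi(\xi)\le1/\xi$ for $2\le\xi\le N^2$.
\end{lemma}
\begin{proof}
Let $\mathsf T_N$ be the Chebyshev polynomial and put $e(\xi):=\bigl(1-\mathsf T_N(1-2\xi/N^2)\bigr)/(2\xi)$. Since $\mathsf T_N(1)=1$ and $\mathsf T_N'(1)=N^2$, this is a polynomial with $e(0)=1$. Since $|\mathsf T_N|\le1$ on $[-1,1]$, we have $0\le e(\xi)\le1/\xi$ on $(0,N^2]$. Take $\psi:=(1-e)/\xi$.
\end{proof}

The second is a partition of unity built from Jackson kernels. Kernels of this kind were used for certificates on the hypercube in \cite{LS23}.

\begin{lemma}\label{lem:partition}
For each integer $N\ge1$ there are a finite set $Z\subset X$ and polynomials $\chi_z\in\R[x]$, $z\in Z$, of degree at most $5nN$, such that on $X$
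\[
\chi_z\ge0,\qquad \sum_z\chi_z=1,\qquad \sum_z\chi_z(x)\,(1+N^2|x-z|^2)^4\le C .
\]
\end{lemma}
\begin{proof}
Since $1+N^2|x-z|^2\le\prod_i(1+N^2(x_i-z_i)^2)$, taking products reduces the claim to $n=1$. The trigonometric polynomial $K(\varphi):=\sin^2(N\varphi/2)/\sin^2(\varphi/2)$ has degree $N-1$, maximum $N^2$ and mean $N$. It is at least $cN^2$ for $|\varphi|\le1/N$, so $\mu:=\mean K^5\ge cN^9$. For $\nu=1,\dots,5N$, put $\varphi_\nu:=2\pi\nu/(5N)$, $z_\nu:=\cos\varphi_\nu$ and
\[
\chi_\nu(\cos\varphi):=\frac{K^5(\varphi-\varphi_\nu)+K^5(\varphi+\varphi_\nu)}{10N\mu}.
\]
The average of a trigonometric polynomial of degree less than $5N$ over $5N$ equally spaced points equals its mean. Hence $\sum_\nu\chi_\nu=1$.

Let $w(\varphi):=1+4N^2\sin^2(\varphi/2)$. Then $1+N^2(\cos\varphi-z_\nu)^2\le w(\varphi\pm\varphi_\nu)$ for both signs, and $Kw\le5N^2$. As $\deg(K^5w^4)<5N$, the last sum in the statement is at most $\mean(K^5w^4)/\mu\le5^4N^9/\mu\le C$. Finally, add up the $\chi_\nu$ that share a node.
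\end{proof}

The third says that polynomials of degree $D$ vary on the scale $1/D$ in the middle of an interval, and on a scale no smaller than $1/D^2$ anywhere.

\begin{lemma}\label{lem:growth}
Let $n=4$ and write $x=(s,t,y)$ with $y=(y_1,y_2)$. Let $P\in\R[x,u]$ have degree at most $D$, where $D\ge1$, and let $(s,t,0,u)\in T$. Then
\[
|P(s,t,y,u+w)|\le e^{2m+2}\|P\|_T
\]
for all $y\in\C^2$ and $w\in\C^m$ with $\|y\|_\infty\le1/D$ and $\|w\|_\infty\le1/D^2$.
\end{lemma}
\begin{proof}
Bernstein's lemma states that a complex univariate polynomial $h$ of degree at most $D$ satisfies $|h(\zeta)|\le e^{Db}\|h\|_{[-1,1]}$, where $b\ge0$ is given by $\cosh b=\frac12(|\zeta-1|+|\zeta+1|)$. If $|\zeta|\le1/D$, then $\cosh b\le\sqrt{1+|\zeta|^2}$, so $b\le1/D$. If $\zeta$ is within $2/D^2$ of $[-1,1]$, then $\cosh b\le1+2/D^2$, so $b\le2/D$. Apply the first case to $y_1,y_2$ and the second to each $2(u_j+w_j)-1$, one variable at a time.
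\end{proof}

\subsection{Local multipliers from the {\L}ojasiewicz inequality}\label{sec:mult}

Let $f>0$ on $S_\bg$ with $\deg f\le d$. Scale $f$ so that $\|f\|_X=1$, and write $\eps:=f_{\min}=1/\kappa$. The derivatives of $f$ are bounded on $X$ in terms of $n$ and $d$. So \eqref{eq:loj} gives $f\ge\eps-C_0G^{1/L}$ on $X$, for a constant $C_0\ge1$. At each point, either $C_0G^{1/L}\le\eps/4$ or $C_0G^{1/L}\le C_0^L(4/\eps)^{L-1}G$. Set
\begin{equation}\label{eq:norm}
M:=C_0^L(4\kappa)^{L-1}\ge1,\qquad p:=\frac{f-\eps/2}{M},\qquad \delta:=\frac{\eps}{4M}=\Theta(\kappa^{-L}).
\end{equation}
Then $f+MG\ge3\eps/4$ on $X$, which means $p+G\ge\delta$. Also $\|p\|_X\le2/M$.

Let $\Delta:=\{\lambda\in\R^m_+:\sum_j\lambda_j\le1\}$, so that $G=\max_{\lambda\in\Delta}(-\lambda^\top\bg)$. Adding a proximal term, as in \cite{Ber79}, lets us replace this maximum by a single multiplier.

\begin{lemma}\label{lem:mult}
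There is a constant $\beta\ge1$ such that for every $z\in X$ some $\lambda_z\in\Delta$ satisfies
\[
p(x)-\lambda_z^\top\bg(x)\ge\delta-\beta|x-z|^2\qquad\text{for all }x\in X .
\]
\end{lemma}
\begin{proof}
The Hessians of $p$ and the $g_j$ are bounded on $X$ by a constant. Choose $\beta$ so that $p(x)-\lambda^\top\bg(x)+\beta|x-z|^2$ is convex in $x\in X$ for all $\lambda\in\Delta$. This function is affine in $\lambda$. By the minimax theorem, its $\max_\lambda\min_x$ equals $\min_{x\in X}\bigl(p(x)+G(x)+\beta|x-z|^2\bigr)\ge\delta$.
\end{proof}

\subsection{A family of test sets}\label{sec:family}

Let $L=1$, or let $L\ge2$ be rational. Write $L=1+a/q$ in lowest terms, with $a=0$ and $q=1$ if $L=1$. Put $\tau:=1/2$ if $L=1$ and $\tau:=0$ otherwise. Call an array $\bQ=[Q_1,\dots,Q_\ell]$ of binary quadratic forms \emph{admissible} if, for some $c_0>0$ and all $y\in\R^2$,
\[
\max_j|Q_j(y)|\le|y|^2\qquad\text{and}\qquad\min_jQ_j(y)\le-c_0|y|^2 .
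\]
In the variables $x=(s,t,y_1,y_2)$, define
\begin{align*}
\bg^{L,\bQ}&:=\tfrac14\bigl[\,Q_1(y)-ts^a,\ \dots,\ Q_\ell(y)-ts^a,\ \ s^q-t,\ \ t+\tau,\ \ s,\ \ \tfrac12-s,\ \ \tfrac14-y_1^2-y_2^2\,\bigr],\\
f_\eps&:=\eps+s^q-2t\qquad(0<\eps\le1).
\end{align*}
There are $m=\ell+5$ constraints, each of sup-norm at most $1$ on $X$. For integer $L$ the polynomial $f_\eps$ is linear.

\begin{lemma}\label{lem:family}
Let $\bQ$ be admissible and $\bg=\bg^{L,\bQ}$. Then $S_\bg\subseteq[-\frac12,\frac12]^4$, and $\bg$ has {\L}ojasiewicz exponent $L$. On $S_\bg$, the polynomial $f_\eps$ has minimum $\eps$ and maximum at least $2^{-q}$. Its condition number is $\kappa=(3+\eps)/\eps$.
\end{lemma}
\begin{proof}
The inclusion follows from the last five constraints. On $S_\bg$ we have $s\ge0$, $ts^a\le\min_jQ_j\le0$ and $t\le s^q$, so $t\le0$. Also $(s,0,0,0)\in S_\bg$ for $0\le s\le\frac12$. The claims about $f_\eps$ follow.

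Any $x\in X$ can be moved by $\bigO(G(x))$ within $X$ so that the last four constraints hold, and the violation then remains $\bigO(G(x))$. So it suffices to check \eqref{eq:loj} at points that satisfy these four constraints.

If $L=1$, replace $t$ by $\min\{t,s,Q_1(y),\dots,Q_\ell(y)\}$, which is at least $-\frac12$. This gives a point of $S_\bg$ within distance $4G$ of $x$.

If $L\ge2$, then $s,t\ge0$ and $c_0|y|^2+ts^a\le4G$. When $s^q\ge t/2$ we have $t^L\le2^{L-1}ts^a$. Otherwise $t^L\le t\le2(t-s^q)\le8G$. In both cases $|x-(s,0,0,0)|^L\le C(t^L+|y|^2)\le CG$.

Finally, at $(s,t,0,0)$ with $t=s^q$ and $0<s\le\frac12$, we have $G=t^L/4$ and the distance to $S_\bg$ is at least $t$. So no smaller exponent works.
\end{proof}

All our lower bounds use the same slice. For small $\eps$, put
\[
t_0:=2\eps,\qquad s_0:=t_0^{1/q},\qquad \rho:=t_0s_0^a=(2\eps)^L=\Theta(\kappa^{-L}).
\]
Then, for all $y\in\C^2$,
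\begin{equation}\label{eq:slice}
\begin{aligned}
f_\eps(s_0,t_0,y)&=-\eps,\\
\bg(s_0,t_0,y)&=u^0+\tfrac14\bigl(Q_1(y)-\rho,\dots,Q_\ell(y)-\rho,\,0,0,0,0,\,-y_1^2-y_2^2\bigr),
\end{aligned}
\end{equation}
where $u^0:=\frac14(0,\dots,0,\,t_0+\tau,\,s_0,\,\frac12-s_0,\,\frac14)\in[0,1]^m$.

\begin{example}\label{ex:fan}
For $\ell\ge4$, let $\theta:=\sin^2(\pi/\ell)$ and $\omega_j:=(\cos\frac{j\pi}\ell,\sin\frac{j\pi}\ell)$. Let $\bQ_\ell$ consist of the forms
\[
Q_j(y):=(\omega_j^\top y)^2-\tfrac\theta2|y|^2,\qquad j=1,\dots,\ell .
\]
Every $y$ makes an angle of at most $\pi/(2\ell)$ with one of the lines $\omega_j^\perp$, and $\sin^2(\pi/(2\ell))\le\theta/3$. So $\bQ_\ell$ is admissible with $c_0=\theta/6$. With $\eta:=\sqrt{2\rho/\theta}=\Theta(\kappa^{-L/2})$, every unit vector $\omega$ satisfies
\begin{equation}\label{eq:circle}
Q_j(\eta\omega)-\rho=\eta^2\bigl((\omega_j^\top\omega)^2-\theta\bigr).
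\end{equation}
The case $L=1$, $\ell=4$ is close to \cite[Ex.~2.22]{B26}, which also bounds one variable by four binary quadratic forms.
\end{example}

\section{Optimal liftings}\label{sec:lift}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
Let $\bg$ satisfy \eqref{eq:loj} and let $d\ge1$. There are constants $D_0$ and $C$, depending only on $\bg$ and $d$, with the following property. For every $f>0$ on $S_\bg$ with $\deg f\le d$ and every $D\ge D_0$, there is a lifting $F$ of $f$ with
\[
\deg F\le D,\qquad \min_TF\ge\tfrac12f_{\min},\qquad \kappa_T(F)\le C\Bigl(\kappa+\frac{\kappa^{2L}}{D^4}\Bigr).
\]
\end{theorem}

We keep the notation of Section~\ref{sec:mult}. For each $z\in X$ we build a lifting that is small when $x$ is near $z$, and then we glue these liftings together. Instead of penalizing all of $u-\bg(x)$, we penalize only differences between Lagrangians that are almost nonnegative near $z$. Because these Lagrangians are bounded on one side, Lemma~\ref{lem:recip} can damp them on the scale $1/N^2$ in degree $\bigO(N)$. The penalty is quadratic, so the gain is $N^4$.

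\begin{proposition}\label{prop:local}
Let $N\ge1$ be an integer with $N^2\delta\le1$. Let $z\in X$ and $W(x):=1+N^2|x-z|^2$. There is $\Phi_z\in\R[x,u]$ of degree $\bigO(N)$ that projects to $N^2p$ and satisfies
\[
0\le\Phi_z\le C\,W^4\Bigl(\frac{N^2}{M}+\frac1{N^2\delta}\Bigr)\qquad\text{on }T .
\]
\end{proposition}
\begin{proof}
Put $\gamma:=N^2\delta\le1$ and $R:=2N^2/M$, so that $|N^2p|\le R$ on $X$. For $\lambda\in\Delta$, let
\[
A_\lambda(x,u):=N^2\bigl(p(x)+\lambda^\top(u-\bg(x))\bigr).
\]
This polynomial is affine in $\lambda$, projects to $N^2p$, and satisfies $|A_\lambda|\le4N^2$ on $T$. Since $u\ge0$ on $T$, Lemma~\ref{lem:mult} gives
\begin{equation}\label{eq:Alow}
A_{\lambda_{z'}}(x,u)\ge\gamma-\beta N^2|x-z'|^2\qquad(z'\in X,\ (x,u)\in T).
\end{equation}

\emph{Step 1: selecting at most $m+1$ multipliers.} Consider the compact set
\[
\Lambda:=\{\lambda\in\Delta: A_\lambda\ge-2\beta W\text{ on }T\}.
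\]
By \eqref{eq:Alow}, $A_{\lambda_z}\ge-\beta W$, so $\lambda_z\in\Lambda$. The triangle and Cauchy--Schwarz inequalities give $N^2|x-z'|^2\le W(x)W(z')$. Hence $A_{\lambda_{z'}}\ge-\beta W(z')\,W$ on $T$, and taking a convex combination shows
\begin{equation}\label{eq:shrink}
\lambda_z+\frac{\lambda_{z'}-\lambda_z}{W(z')}\in\Lambda\qquad\text{for all }z'\in X .
\end{equation}
Let $m'\le m$ be the dimension of the linear span of $\Lambda-\lambda_z$. Choose $\mu_1,\dots,\mu_{m'}\in\Lambda$ so that the vectors $\mu_i-\lambda_z$ span a parallelepiped of maximal volume, as in the construction of an Auerbach basis. By Cramer's rule, each element of $\Lambda-\lambda_z$ is a combination of these vectors with coefficients in $[-1,1]$. Put
\[
A_0:=A_{\lambda_z},\qquad A_i:=A_{\mu_i},\qquad V:=\sum_{i=1}^{m'}(A_i-A_0)^2 .
\]
Then $V$ projects to $0$. At a point $(x,u)\in T$, apply \eqref{eq:Alow} and \eqref{eq:shrink} with $z'=x$ to get
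\begin{equation}\label{eq:key}
\gamma-A_0\le A_{\lambda_x}-A_0\le W\sum_{i=1}^{m'}|A_i-A_0|\le W\sqrt{mV}.
\end{equation}

\emph{Step 2: damping.} Define
\[
H_1:=A_0+(2\beta+2)W+R,\qquad H_2:=2W+\sum_{i=0}^{m'}(A_i+2\beta W).
\]
On $T$ we have $2W+R\le H_1\le CN^2$ and $2\le H_2\le CN^2$. Take $\psi$ from Lemma~\ref{lem:recip}, of degree $\bigO(N)$, for an interval that contains these values. Put
\[
E:=1-(A_0-N^2p)\,\psi(H_1),\qquad P:=W^4\,V\,\psi(H_2)^2 .
\]
Both have degree $\bigO(N)$. Moreover, $E$ projects to $1$ and $P$ projects to $0$.

Let $h_1:=N^2p+(2\beta+2)W+R$. Then $0\le h_1\le C(W+R)$ on $X$, and $E=(1-H_1\psi(H_1))+h_1\psi(H_1)$. By Lemma~\ref{lem:recip}, $0\le E\le(1+h_1)/H_1$ on $T$. Since $H_1\ge2W+R$ and $A_0\le H_1$, it follows that
\begin{equation}\label{eq:E}
0\le E\le C\qquad\text{and}\qquad A_0E\le C(W+R)\qquad\text{on }T .
\end{equation}
Each $A_i+2\beta W$ lies in $[0,H_2]$ on $T$. So $|A_i-A_0|\le H_2$, and
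\begin{equation}\label{eq:Pup}
0\le P\le mW^4\qquad\text{on }T .
\end{equation}

\emph{Step 3: nonnegativity.} Consider a point of $T$ at which $A_0<0$, and put $b:=\gamma+|A_0|$. Then $b\le CW$ because $\lambda_z\in\Lambda$, and $b\le CW\sqrt V$ by \eqref{eq:key}. Since $A_i\le A_i-A_0\le\sqrt V$, we also have $H_2\le C(W+\sqrt V)$. Therefore
\[
bH_2\le C\bigl(bW+b\sqrt V\bigr)\le CW^2\sqrt V,
\]
and so
\begin{equation}\label{eq:Plow}
P\ge\frac{W^4V}{4H_2^2}\ge c\,b^2\ge c\,\gamma|A_0| .
\end{equation}

Now set $\Phi_z:=A_0E+C_1P/\gamma$, which projects to $N^2p$. Where $A_0\ge0$, both terms are nonnegative. Where $A_0<0$, the sum is nonnegative by \eqref{eq:E} and \eqref{eq:Plow}, provided the constant $C_1$ is large enough. Finally, \eqref{eq:E}, \eqref{eq:Pup} and $\gamma\le1\le W$ give $\Phi_z\le CW^4(R+1/\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N\ge1$ be an integer with $N^2\delta\le1$. With $\chi_z$ from Lemma~\ref{lem:partition} and $\Phi_z$ from Proposition~\ref{prop:local}, define
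\[
F:=\frac\eps2+\frac M{N^2}\sum_{z\in Z}\chi_z(x)\,\Phi_z(x,u).
\]
This polynomial projects to $\eps/2+Mp=f$. It is at least $\eps/2$ on $T$, and its degree is at most $D_0N$ for a constant $D_0$. Using $M=\eps/(4\delta)$, we obtain
\[
\|F\|_T\le\frac\eps2+C\,\frac M{N^2}\Bigl(\frac{N^2}M+\frac1{N^2\delta}\Bigr)\le C\Bigl(1+\frac{\eps}{N^4\delta^2}\Bigr).
\]
Thus $\kappa_T(F)\le C(\kappa+N^{-4}\delta^{-2})$. Given $D\ge D_0$, take $N:=\lfloor\min\{D/D_0,\delta^{-1/2}\}\rfloor\ge1$. Then $N^{-4}\delta^{-2}\le C(1+\kappa^{2L}/D^4)$ by \eqref{eq:norm}.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $L=1$ or let $L\ge2$ be rational, and let $\bg=\bg^{L,\bQ_4}$. There are $c,\eps_0>0$ such that, for all $\eps\le\eps_0$ and $D\ge1$, every lifting $F$ of $f_\eps$ with $\deg F\le D$ satisfies
\[
\kappa_T(F)\ge\frac{\|F\|_T}{\eps}\ge c\Bigl(\kappa+\frac{\kappa^{2L}}{D^4}\Bigr).
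\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:family}, $\|F\|_T\ge\max_{S_\bg}f_\eps\ge2^{-q}$, so $\|F\|_T/\eps\ge c\kappa$. It remains to show $\|F\|_T/\eps\ge c(D\eta)^{-4}$, with $\eta$ as in Example~\ref{ex:fan}. By \eqref{eq:kF} we may assume $D\eta\le1$.

We use four infeasible points that satisfy the constraints on average. Let $U:=\{(\pm1,0),(0,\pm1)\}$. Here $\theta=\frac12$, so \eqref{eq:slice} and \eqref{eq:circle} give
\[
\bg(s_0,t_0,\eta\omega)=\bar u+\eta^2w_\omega\qquad(\omega\in U).
\]
The vector $\bar u$ is $u^0$ with its last entry decreased by $\eta^2/4$, and it lies in $[0,1]^m$ for small $\eps$. The first four entries of $w_\omega$ are $\frac14\bigl((\omega_j^\top\omega)^2-\frac12\bigr)$ and the others are zero. Hence
\[
w_{-\omega}=w_\omega,\qquad\sum_{\omega\in U}w_\omega=0,\qquad\|w_\omega\|_\infty\le1 .
\]
Consider the univariate polynomial
\[
\Psi(\zeta):=\frac14\sum_{\omega\in U}\Bigl(F(s_0,t_0,\zeta\omega,\bar u+\zeta^2w_\omega)-F(s_0,t_0,\zeta\omega,\bar u)\Bigr).
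\]
It is even, and $\Psi(0)=0$. Its coefficient of $\zeta^2$ is $\frac14\nabla_uF(s_0,t_0,0,\bar u)^\top\sum_\omega w_\omega=0$. So $\Psi$ is divisible by $\zeta^4$. By Lemma~\ref{lem:growth}, $|\Psi|\le C\|F\|_T$ on the disc $|\zeta|\le1/D$. The maximum principle, applied to $\Psi(\zeta)/\zeta^4$, gives
\[
|\Psi(\eta)|\le C\|F\|_T(D\eta)^4 .
\]
At $\zeta=\eta$, the first value of $F$ in each summand equals $f_\eps(s_0,t_0,\eta\omega)=-\eps$. The second is taken at a point of $T$, so it is nonnegative. Thus $\Psi(\eta)\le-\eps$, which proves the claim.
\end{proof}

\begin{corollary}\label{cor:law}
Let $L=1$ or let $L\ge2$ be rational. The following hold in the worst case over descriptions with {\L}ojasiewicz exponent $L$ and objectives of fixed degree.
\begin{enumerate}
\item For $1\le e\le2L$, the degree needed for a lifting with $\kappa_T(F)=\bigO(\kappa^e)$ is $\Theta(\kappa^{(2L-e)/4})$.
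\item For $\alpha_1,\alpha_2>0$, the infimum of $(\deg F)^{\alpha_1}\kappa_T(F)^{\alpha_2}$ over all liftings has order $\kappa^e$, where
\[
e=\min\{2L\alpha_2,\ \alpha_2+\alpha_1(2L-1)/4\}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is immediate from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For (ii), these theorems reduce the problem to minimizing $D^{\alpha_1}\max\{\kappa,\kappa^{2L}/D^4\}^{\alpha_2}$ over $D\ge1$. The minimum is at $D=1$ or at $D=\kappa^{(2L-1)/4}$.
\end{proof}

Part (ii) gives the best result that can be obtained by inserting a lifting into a hypercube bound of the form $(\deg F)^{\alpha_1}\kappa_T(F)^{\alpha_2}$. The exponent is always larger than the hypercube exponent $\alpha_2$, even when $L=1$.

\section{Effective Positivstellens\"atze from liftings}\label{sec:cert}

A particular lifting may have a certificate of much lower degree than a general hypercube bound predicts. We now bound the certificate degree directly, so the results hold whichever hypercube theorem is used.

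\subsection{Putinar and Schm\"udgen certificates}

\begin{theorem}\label{thm:sos}
Let $L=1$ or let $L\ge2$ be rational. Let $k\ge1$ be an integer, $\ell=13k^2$ and $\bg=\bg^{L,\bQ_\ell}$. There are $c,\eps_0>0$ such that, for all $\eps\le\eps_0$ and $r\ge1$, every lifting $F\in\cT(\bh_T)_r$ of $f_\eps$ satisfies
\[
\kappa_T(F)\ge\frac{\|F\|_T}\eps\ge c\Bigl(\frac{\kappa^{L/2}}r\Bigr)^k .
\]
\end{theorem}
\begin{proof}
Take $\eta$ from Example~\ref{ex:fan}. By \eqref{eq:kF} we may assume $r\eta\le\frac12$. The polynomial $F$ is a sum of at most $4^{n+m}$ terms $P=\sigma\Pi$ of degree at most $r$, where $\sigma$ is SOS and $\Pi$ is a product of distinct entries of $\bh_T$. Each term satisfies $0\le P\le\|F\|_T$ on $T$. Fix one term and put
\[
h(y):=P\bigl(s_0,t_0,y,\bg(s_0,t_0,y)\bigr).
\]
We show that the mean of $h$ over the circle $y=\eta(\cos\varphi,\sin\varphi)$ is almost nonnegative.

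For $y\in\C^2$ with $\|y\|_\infty\le1/r$, formula \eqref{eq:slice} gives $\|\bg(s_0,t_0,y)-u^0\|_\infty\le\frac14(2/r^2+\rho)\le1/r^2$. So $|h(y)|\le C\|F\|_T$ for such $y$, by Lemma~\ref{lem:growth}. By Cauchy's estimate, the homogeneous part of $h$ of degree $i$ is at most $C\|F\|_T(r\eta)^i$ in absolute value on the circle. The parts of degree at least $k$ therefore contribute at most $b:=2C\|F\|_T(r\eta)^k$. Adding $b$ to the remaining parts gives a real trigonometric polynomial $v(\varphi)$ of degree less than $k$ with
\[
h\le v\le h+2b\qquad\text{on the circle.}
\]

Suppose $v(\varphi)<0$. Then $h<0$ at $\varphi$, so some factor of $\Pi$ is negative there. For small $\eps$, this factor must be $u_j$ with $j\le\ell$. By \eqref{eq:circle}, it is negative only on two open arcs of angle $2\pi/\ell$, and it vanishes at their endpoints. Hence $h=0$, and so $v\ge0$, at some angle within $\pi/\ell$ of $\varphi$. Bernstein's inequality $\|v'\|_\infty\le k\|v\|_\infty$ now shows that $v\ge-\pi k\|v\|_\infty/\ell$ everywhere.

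On the other hand, $v$ has fewer than $2k$ Fourier coefficients, each of modulus at most $\mean|v|$. So $\mean|v|\ge\|v\|_\infty/(2k)$, and
\[
\mean v=\mean|v|-2\mean\max\{0,-v\}\ge\Bigl(\frac1{2k}-\frac{2\pi k}\ell\Bigr)\|v\|_\infty\ge0 .
\]
Thus $\mean h\ge-2b$. By \eqref{eq:slice}, the functions $h$ of all the terms add up to $-\eps$. Therefore $\eps\le C\|F\|_T(r\eta)^k$.
\end{proof}

Theorem~\ref{thm:sos} also applies to ordinary certificates. If $f_\eps=\sum_\alpha\sigma_\alpha\bg^\alpha\in\cT(\bg)_r$, then $\sum_\alpha\sigma_\alpha(x)u^\alpha$ is a lifting in $\cT(\bh_T)_r$. So on these sets, for $L\ge2$, certificates of the degree $\kappa^{1/2+o(1)}$ provided by \cite{B26,ZG26} must have a multiplier with $\|\sigma_\alpha\|_X\ge\kappa^{k(L-1)/2-1-o(1)}$.

\subsection{Handelman certificates}

In \cite{HVZ26}, both linear hierarchies are handled through a certificate in $\cR(\bh_T)$. For this cone, a single quadratic form gives an exponential bound. The use of a nonreal point against positive coefficients is classical \cite{Mei11,ES88}.

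\begin{theorem}\label{thm:lp}
Let $L=1$ or let $L\ge2$ be rational, and let $\bg=\bg^{L,\bQ}$ with $\bQ=[-y_1^2-y_2^2]$. There are $c,\eps_0>0$ such that, for all $\eps\le\eps_0$ and integers $r\ge1$, every lifting $F\in\cR(\bh_T)_r$ of $f_\eps$ satisfies
\[
\kappa_T(F)\ge\frac{\|F\|_T}\eps\ge\frac14\exp\Bigl(\frac{c\,\kappa^L}r\Bigr).
\]
\end{theorem}
\begin{proof}
We show $\|F\|_T/\eps\ge\frac14e^{1/(2r\rho)}$. By \eqref{eq:kF} we may assume $r\rho\le1$. In this proof, let $\eta:=\sqrt\rho$. By \eqref{eq:slice}, the vector $u^*:=\bg(s_0,t_0,\mathrm i\eta,0)$ is real and lies in $[0,1]^m$. Put $h(\xi):=F(s_0,t_0,\xi,0,u^*)$. Then $h(\mathrm i\eta)=-\eps$, and $h\le\|F\|_T$ on $[-1,1]$. Multiplying the terms of the certificate by powers of $\frac12((1+\xi)+(1-\xi))$, we can write
\[
h(\xi)=\sum_{j=0}^rc_j(1+\xi)^j(1-\xi)^{r-j},\qquad c_j\ge0 .
\]
At $\xi=\mathrm i\eta$, the $j$th term has real part $c_j(1+\rho)^{r/2}\cos\bigl((2j-r)\arctan\eta\bigr)$. This can be negative only for $j\in J:=\{j:|2j-r|>1/\eta\}$. Hence
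\begin{equation}\label{eq:bad}
\eps\le e^{1/2}\sum_{j\in J}c_j .
\end{equation}
In particular $J$ is nonempty, so $\xi_0:=1/(r\eta)<1$. If $2j-r>1/\eta=r\xi_0$, then
\[
(1+\xi_0)^j(1-\xi_0)^{r-j}\ge\Bigl((1+\xi_0)^{1+\xi_0}(1-\xi_0)^{1-\xi_0}\Bigr)^{r/2}\ge e^{r\xi_0^2/2}=e^{1/(2r\rho)} .
\]
The other indices in $J$ satisfy the same bound at $-\xi_0$. So $e^{1/(2r\rho)}\sum_{j\in J}c_j\le h(\xi_0)+h(-\xi_0)\le2\|F\|_T$. Combine this with \eqref{eq:bad} and $2e^{1/2}<4$.
\end{proof}

The multipliers of Lemma~\ref{lem:mult} give a matching construction. We use the following consequence of \cite[Thm.~1.4]{dKL10}: for a fixed number of variables and a fixed degree, every $h>0$ on $X$ lies in $\cR(1\pm x)_r$ for some $r=\bigO(\|h\|_X/\min_Xh)$.

\begin{proposition}\label{prop:lp}
Let $\bg$ satisfy \eqref{eq:loj} and fix $d$. Every $f>0$ on $S_\bg$ with $\deg f\le d$ has a lifting $F\in\cR(1\pm x,u)_{\bigO(\kappa^L)}$ with $\kappa_T(F)=\bigO(\kappa^L)$. In particular, $f\in\cR(1\pm x,\bg)_{\bigO(\kappa^L)}$.
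\end{proposition}
\begin{proof}
Use the notation of Section~\ref{sec:mult}, and let $N:=\lceil4n\beta/\delta\rceil=\bigO(\kappa^L)$. Let $B_z\in\cR(1\pm x)_{nN}$ be the tensor Bernstein basis on $X$, indexed by its nodes $z\in\{-1,-1+\frac2N,\dots,1\}^n$. It satisfies $\sum_zB_z=1$ and $\sum_zB_z(x)|x-z|^2=(n-|x|^2)/N$. Put
\[
\phi_z:=p-\lambda_z^\top\bg+\beta|x-z|^2-\frac\delta2,\qquad\phi:=\frac\delta2-\frac{\beta(n-|x|^2)}N .
\]
These polynomials have bounded degree and take values in $[\delta/4,C]$ on $X$. So they lie in $\cR(1\pm x)_{\bigO(1/\delta)}$. Define
\[
F:=f+M\sum_zB_z\,\lambda_z^\top(u-\bg)=\frac\eps2+M\Bigl(\phi+\sum_zB_z\,(\phi_z+\lambda_z^\top u)\Bigr).
\]
The first expression shows that $F$ projects to $f$ and that $\|F\|_T\le1+2M$. The second shows that $F\in\cR(1\pm x,u)_{\bigO(\kappa^L)}$ and that $F\ge\eps/2$ on $T$.
\end{proof}

Suppose in addition that $S_\bg\subset(-1,1)^n$ and that $1,g_1,\dots,g_m$ generate $\R[x]$. The Krivine--Stengle theorem, as stated in \cite[Thm.~1(iii)]{HVZ26}, then gives fixed certificates for $1\pm x_i$ in the generators $\bg$, $1-\bg$. Substituting them shows $f\in\cR(\bg,1-\bg)_{\bigO(\kappa^L)}$.

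\begin{corollary}\label{cor:attain}
Let $L=1$ or let $L\ge2$ be rational. The least attainable exponent is $L/2$ for $\cQ$ and $\cT$, and $L$ for $\cR$.
\end{corollary}
\begin{proof}
For $\cR$, combine Theorem~\ref{thm:lp} and Proposition~\ref{prop:lp}.

For the SOS cones, \cite[Thm.~2.10]{B26} states that, in fixed degree and dimension, a polynomial $F>0$ on a hypercube has a Putinar certificate of degree $\bigO(\kappa_T(F)^{1/4})$. As noted in \cite[Rem.~2.24]{B26}, applying this to Theorem~\ref{thm:HVZ} gives degree $\bigO(\kappa^{L/2})$. So $L/2$ is attainable for $\cQ$, and hence for $\cT$. Conversely, given $e<L/2$ and $A$, choose $k$ with $k(L/2-e)>A$. Theorem~\ref{thm:sos} then excludes the pair $(e,A)$ for $\cT$, and hence for $\cQ$.
\end{proof}

\section{Final remarks}\label{sec:final}

Theorem~\ref{thm:upper} holds for every $L\ge1$, but we do not know whether it is sharp for $1<L<2$. For $L>1$, the constraints of Section~\ref{sec:family} control $|y|$ only through $|y|^2$, which forces the exponent to be at least $2$.

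We have not tracked how the constants depend on $n$, $m$ and $d$, whereas the constants in \cite[Thm.~2]{HVZ26} are explicit. It would be useful to know whether \eqref{eq:law} holds with constants polynomial in $n$ and $m$.

The lower bounds of Section~\ref{sec:cert} are trade-offs. They do not exclude low-degree certificates with very large terms. In Theorem~\ref{thm:sos} the number of constraints grows with $k$, which is why the definition of an attainable exponent asks $A$ to be independent of $\bg$. For $\cR$ this requirement can be dropped, since Theorem~\ref{thm:lp} uses a single description for each $L$.

\begin{thebibliography}{99}\small

\bibitem{BM23} L.~Baldi and B.~Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.} 200, 2023.

\bibitem{BMP25} L.~Baldi, B.~Mourrain and A.~Parusi\'nski. On {\L}ojasiewicz inequalities and the effective Putinar's Positivstellensatz. \emph{J. Algebra} 662, 2025.

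\bibitem{BS24} L.~Baldi and L.~Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. \emph{SIAM J. Appl. Algebra Geom.} 8, 2024.

\bibitem{Ber79} D.~P. Bertsekas. Convexification procedures and decomposition methods for nonconvex optimization problems. \emph{J. Optim. Theory Appl.} 29, 1979.

\bibitem{B26} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

\bibitem{dKL10} E.~de Klerk and M.~Laurent. Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube. \emph{SIAM J. Optim.} 20, 2010.

\bibitem{DL93} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{ES88} T.~Erd\'elyi and J.~Szabados. On polynomials with positive coefficients. \emph{J. Approx. Theory} 54, 1988.

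\bibitem{HVZ26} O.~Heijmans-Kuryatnikova, J.~C. Vera and L.~F. Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821, 2026.

\bibitem{KVZ24} O.~Kuryatnikova, J.~C. Vera and L.~F. Zuluaga. Reducing nonnegativity over general semialgebraic sets to nonnegativity over simple sets. \emph{SIAM J. Optim.} 34, 2024.

\bibitem{LS23} M.~Laurent and L.~Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optim. Lett.} 17, 2023.

\bibitem{Mei11} E.~Meissner. \"Uber positive Darstellungen von Polynomen. \emph{Math. Ann.} 70, 1911.

\bibitem{NS07} J.~Nie and M.~Schweighofer. On the complexity of Putinar's Positivstellensatz. \emph{J. Complexity} 23, 2007.

\bibitem{Sch04} M.~Schweighofer. On the complexity of Schm\"udgen's Positivstellensatz. \emph{J. Complexity} 20, 2004.

\bibitem{Ste96} G.~Stengle. Complexity estimates for the Schm\"udgen Positivstellensatz. \emph{J. Complexity} 12, 1996.

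\bibitem{ZG26} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

\end{thebibliography}
\end{document}
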